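# THE NUMBER OF FORCING FUNCTIONS AND THE RATE OF IDENTIFICATION OF A TIME-VARYING LINEAR SYSTEM

Claude

*Autonomous unpublished manuscript*

A linear differential equation of order $d$ has unknown coefficients $\theta_0,\dots,\theta_{d-1}$ in a known Hölder ball of smoothness $s\ge d$. The system is started from rest under $r\ge d$ forcing functions of bounded energy, chosen by the experimenter, and a total of $n$ noisy values of the responses is recorded. For normal noise and uniform loss on an interior interval, we find the minimax rate for each coefficient as a function of $n$ and $r$, including the logarithmic factor.

For $j<d/2$, the rate for $\theta_j$ is that of estimating a $d$th derivative, however large $r$ may be. For $j\ge d/2$ it becomes faster once $r$ passes an explicit threshold, although the number of observations is unchanged. All the rates are attained together by a fixed design and a convex fitting criterion, for which the noise need only have bounded variance. Sequential design and feedback do not improve them.

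*AMS subject classifications.* 62G05, 62K05, 93B30.
*Key words and phrases.* System identification, time-varying coefficients, input design, minimax rates.

## 1. Introduction.

Let $\theta=(\theta_0,\dots,\theta_{d-1})$ be unknown functions on $[0,1]$, and let $w=G_\theta u$ denote the solution of

$$L_\theta w\equiv w^{(d)}-\sum_{k=0}^{d-1}\theta_k w^{(k)}=u,\qquad w(0)=\dots=w^{(d-1)}(0)=0. \tag{1}$$

A *design of size $(n,r)$* consists of at most $r$ forcing functions $u_\ell$, one for each run of the system, and at most $n$ pairs $(\ell_i,x_i)$ with $x_i\in[0,1]$. It yields the observations

$$Y_i=(G_\theta u_{\ell_i})(x_i)+\xi_i. \tag{2}$$

The design is *fixed* if it is chosen in advance. It is *sequential* if $\ell_i$, $x_i$ and the restriction of $u_{\ell_i}$ to $[0,x_i]$ are measurable functions of $Y_1,\dots,Y_{i-1}$. This permits feedback within a run as well as between runs. The coefficients are the same in all runs, as for a machine which repeats a cycle.

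Schuster and Yakowitz (1979, Section 4) estimated the coefficient of a first order equation by differentiating the estimator of Priestley and Chao (1972). They remarked that responses to different forcing functions would allow equations of higher order to be treated. We shall see that $d$ forcing functions give every coefficient the uniform rate $(\log n/n)^{s/(2s+2d+1)}$, which is the optimal rate of Stone (1982) for the $d$th derivative of a regression function of smoothness $s+d$. Our question is whether anything is gained by spreading the same $n$ observations over more than $d$ forcing functions.

We work under the following assumptions.

(i) $\theta\in\Theta=\{\theta:\max_k\|\theta_k\|_{(s)}\le M\}$, where $s\ge d$ and $M>0$ are known. Here, if $m$ is the largest integer strictly below $\sigma$, then $\|f\|_{(\sigma)}$ is the largest of $\|f\|_\infty,\dots,\|f^{(m)}\|_\infty$ and the Hölder constant of $f^{(m)}$ with exponent $\sigma-m$.

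(ii) Every forcing function satisfies $\int_0^1u_\ell^2\le1$.

(iii) The $\xi_i$ are independent, with mean zero and variance at most $V$.

(iv) The loss is $\|f\|_{[a,b]}=\sup_{a\le x\le b}|f(x)|$, where $0<a<b<1$.

Put $\varepsilon=(\log n/n)^{1/2}$. For $0\le p\le d-1$ let $h_p\in(0,1)$ be the solution of

$$\max\left\{h^{s+d+1/2},\ h^{s+2(d-p)}\min(1,rh)^{p+1/2}\right\}=\varepsilon. \tag{3}$$

Let $\mathcal R_j(n,r)$ be the infimum of $\sup_{\theta\in\Theta}E\|\hat\theta_j-\theta_j\|_{[a,b]}$ over all estimators and all sequential designs of size $(n,r)$, when the noise is normal with variance $V>0$. We prove that, for large $n$ and uniformly in $r\ge d$,

$$\mathcal R_j(n,r)\asymp\rho_j\equiv\max_{0\le p\le j}h_p^{\,s+j-p},\qquad 0\le j\le d-1. \tag{4}$$

Section 2 gives the upper bound and Section 3 the lower bound. Section 4 evaluates (4). For instance, in $w''=\theta_1w'+\theta_0w+u$ the stiffness $\theta_0$ has the rate $(\log n/n)^{s/(2s+5)}$ for every $r\ge2$. The rate for the damping $\theta_1$ improves from this value to $(\log n/n)^{s/(2s+4)}$ as $r$ grows.

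An informal explanation is as follows. Under slowly varying forcing, a ripple of wavelength $h$ in a coefficient reaches the response attenuated by the factor $h^d$. Forcing which oscillates at the same wavelength beats against the ripple and produces a slow drift, which may be easier to see. One response carries only a few slow components, so many runs are needed to use this effect.

In the nonparametric work on differential equations known to us, derivative estimation sets the rate. Chen and Wu (2008) estimate time-varying coefficients of first order equations by smoothing and differentiating. The lower bounds of Schötz and Siebel (2024) for autonomous first order equations give, in the best sampling regime, the rate for a first derivative. Chen and Sanz-Alonso (2026) use many random inputs to learn an elliptic operator, but they measure the error in an operator norm and do not optimize the inputs. We know of no earlier result which gives the rate for a single coefficient of (1) in terms of the number of inputs, or which exhibits the division at $j=d/2$.

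Several of our tools are borrowed. Moving derivatives from the data to a test function is the modulating function method of Shinbrot (1957). Controlling a fit through sums of residuals over intervals goes back to Nemirovskii (1985). Pulse trains were used to probe time-varying channels by Kailath (1962), and our use of Hadamard matrices is that of weighing designs (Hotelling (1944)). The treatment of adaptive measurements through a normal prior is familiar from Traub, Wasilkowski and Woźniakowski (1988).

## 2. Convergence rates for a design made of pulse trains.

We first fix notation. Write $D=d/dt$, $(If)(t)=\int_0^tf$ and $\langle f,g\rangle=\int_0^1fg$. A star denotes the formal adjoint of a differential operator. Whenever an index $p$ is in use, we put

$$q=d-1-p.$$

The positive constants $C$ and $c$, and the meaning of "$n$ large," depend only on $d,s,M,V,a,b$. We take $n$ large throughout. By Gronwall's inequality,

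$$\max_{k<d}\|(G_\theta u)^{(k)}\|_\infty\le C\|u\|_1,\qquad\theta\in\Theta. \tag{5}$$

Let $h_*=\varepsilon^{1/(s+d+1/2)}$. Both entries of the maximum in (3) are at most $h^{s+3/2}$, so

$$n^{-1/5}\le n^{-1/(2s+3)}\le h_p\le h_*. \tag{6}$$

Call $p$ *active* if $h_p<h_*$. For such $p$ the second entry in (3) equals $\varepsilon$ and exceeds the first. Hence $(\min(1,rh_p)/h_p)^{p+1/2}>h_p^{-q-1}$, and in particular $r\ge\min(1,rh_p)/h_p\ge h_*^{-1/d}$.

Put $\mu=\lceil s\rceil+d$ and $\nu=5\mu$, and note that $\mu\ge2d$. Let $\tau$ be a power of two with $4\tau\le\min(a,1-b)$. It is a constant, to be fixed in Lemma 2.

*The design.* The first $d$ runs use the forcing functions

$$v_i(t)=(t/\tau)^i1_{[0,\tau]}(t),\qquad 0\le i<d.$$

Further runs are made for each active $p$. Let $h$ be the power of two in $[h_p,2h_p)$. Let $H$ be the largest power of two not exceeding $\min\{\tau,\ rh/(8d(\nu+1))\}$, and let $R=4H/h$. We suppress the dependence of $h,H,R$ on $p$. Since $H\asymp\min(1,rh_p)$, the preceding remarks give

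$$h\le H,\qquad \varepsilon\le Ch^{s+2q+2}H^{p+1/2},\qquad h^{p-q-1/2}\le CH^{p+1/2}. \tag{7}$$

For $0\le i\le\nu$ and $0\le\kappa<R$ define pulses and pulse trains on $[0,1)$ by

$$\pi_{ik}(t)=(t/h-k)^i1_{[kh,(k+1)h)}(t),\qquad e_{i\kappa}=\sum_{k\equiv\kappa\ (\mathrm{mod}\ R)}\pi_{ik}.$$

As $R$ is a power of two, there is an $R\times R$ matrix $S$ with entries $\pm1$ and orthogonal columns. For each $i$ we make a *group* of $R$ runs, with forcing functions $u_{i\ell}=\sum_\kappa S_{\ell\kappa}e_{i\kappa}$. Then $|u_{i\ell}|\le1$ and

$$e_{i\kappa}=R^{-1}\sum_\ell S_{\ell\kappa}u_{i\ell}.$$

If no index is active there are $d$ runs in all. Otherwise $r\ge2d$, and there are at most $d+r/2\le r$ runs.

Regard each $v_i$ as a group with $R=1$ and $S=(1)$. There are then at most $d(\nu+2)$ groups. Each run in a group of size $R$ is observed at the points $0,1/n',\dots,(n'-1)/n'$, where $n'=\lfloor n/(d(\nu+2)R)\rfloor$. At most $n$ observations are used. Since $R\le n^{1/5}$, we have $n'R\asymp n$ and $n'\ge cn^{4/5}$.

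*The estimator.* We call the functions $v_i$ and $e_{i\kappa}$ *probes*. A *scale* is a power of two $\lambda\in[n^{-1/5},\tau]$, and a *$\lambda$-cell* is an interval $[k\lambda,(k+1)\lambda)$. For $x\in[a,b]$ let $Q_\lambda$ be the $\lambda$-cell containing $x$. Let $J_\lambda$ be the closure of the union of $Q_\lambda$ and its two neighbors, so that $J_\lambda\subset[2\tau,1-2\tau]$. Let $\mathcal T(x,\lambda)$ be the class of functions $\chi$ on the line which vanish outside $J_\lambda$, have a Lipschitz $d$th derivative, and satisfy

$$\|\chi^{(i)}\|_\infty\le\lambda^{-i},\qquad 0\le i\le d+1.$$

Let $e$ be the probe with index $\kappa$ in some group, and let $Y_\ell(t)$ be the observation at $t$ in run $\ell$ of that group. Define

$$Z_{e,\lambda}(t)=R^{-1}\sum_\ell S_{\ell\kappa}\,Y_\ell(t)\,1\{|Y_\ell(t)|\le\lambda^{1/2}/\varepsilon\}.$$

Without the truncation, this variable would have mean $(G_\theta e)(t)$. For $\vartheta\in\Theta$ put

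$$\mathcal D(\vartheta)=\sup\ \lambda^{d-1/2}\Big|\frac1{n'}\sum_tZ_{e,\lambda}(t)\,(L_\vartheta^*\chi)(t)-\langle e,\chi\rangle\Big|. \tag{8}$$

The supremum is over all probes $e$, scales $\lambda$, points $x\in[a,b]$ and $\chi\in\mathcal T(x,\lambda)$. The sum in (8) is a Priestley–Chao sum with kernel $L_\vartheta^*\chi$.

The function $\mathcal D$ is convex, and it is continuous for the $C^{d-1}$ norm. Fix a sequence dense in $\Theta$ for that norm, and let $\hat\theta$ be its first member with $\mathcal D(\hat\theta)\le\inf_\Theta\mathcal D+\varepsilon$. From now on we write

$$G=G_\theta,\qquad\delta_k=\hat\theta_k-\theta_k,\qquad\Delta=L_\theta-L_{\hat\theta}=\sum_{k<d}\delta_kD^k.$$

**LEMMA 1.** *With probability at least $1-1/n$, for every probe $e$, scale $\lambda$, point $x\in[a,b]$ and $\chi\in\mathcal T(x,\lambda)$,*

$$|\langle\chi,\Delta Ge\rangle|\le C\varepsilon\lambda^{1/2-d}. \tag{9}$$

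**PROOF.** Put $w=Ge$ and $B=\lambda^{1/2}/\varepsilon$. By (5) and (iii), $EY_\ell(t)^2\le C$. Truncation therefore changes each mean by at most $C/B$, and

$$|EZ_{e,\lambda}(t)-w(t)|\le C\varepsilon\lambda^{-1/2}.$$

Let $\mathcal I$ be a set of at most $4\lambda n'$ consecutive sampling points. Then $R\sum_{t\in\mathcal I}(Z_{e,\lambda}(t)-EZ_{e,\lambda}(t))$ is a sum of at most $4\lambda n$ independent centered variables, each bounded by $2B$ and of variance at most $C$. Note that $B(\lambda n\log n)^{1/2}=\lambda n$. By Bernstein's inequality, for a large enough constant $C_1$, the sum exceeds $C_1(\lambda n\log n)^{1/2}$ in absolute value with probability at most $n^{-4}$. There are at most $n^3$ triples $(e,\lambda,\mathcal I)$. So with probability at least $1-1/n$, all of them satisfy

$$\Big|\frac1{n'}\sum_{t\in\mathcal I}(Z_{e,\lambda}(t)-w(t))\Big|\le C\varepsilon\lambda^{1/2}. \tag{10}$$

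Let $\vartheta\in\Theta$ and $g=L_\vartheta^*\chi$. Since $s\ge d$, the function $g$ has Lipschitz constant at most $C\lambda^{-d-1}$. It vanishes outside $J_\lambda$, so $g$ and $wg$ have total variation at most $C\lambda^{-d}$. Summation by parts with (10), followed by the usual bound for a Riemann sum, gives

$$\Big|\frac1{n'}\sum_tZ_{e,\lambda}(t)g(t)-\langle w,g\rangle\Big|\le C\lambda^{-d}\big(\varepsilon\lambda^{1/2}+1/n'\big)\le C\varepsilon\lambda^{1/2-d}.$$

The last step uses $\varepsilon\lambda^{1/2}\ge n^{-3/5}$. Moreover,

$$\langle w,g\rangle-\langle e,\chi\rangle=\langle\chi,(L_\vartheta-L_\theta)w\rangle.$$

These relations hold for all $\vartheta\in\Theta$ at once. Taking $\vartheta=\theta$ shows that $\mathcal D(\theta)\le C\varepsilon$, and hence that $\mathcal D(\hat\theta)\le C\varepsilon$. Taking $\vartheta=\hat\theta$ now gives (9). ∎

The rest of the argument is deterministic. We assume (9) and fix $x\in[a,b]$. No constant will depend on $x$.

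**LEMMA 2.** *If the constant $\tau$ is small enough, then for every scale $\lambda$ and every $\chi\in\mathcal T(x,\lambda)$,*

$$|\langle\chi,\delta_k\rangle|\le C\varepsilon\lambda^{1/2-d},\qquad 0\le k<d. \tag{11}$$

*Also, for every integrable $u$ which vanishes on $J_\lambda$,*

$$|\langle\chi,\Delta Gu\rangle|\le C\varepsilon\lambda^{1/2-d}\|u\|_1. \tag{12}$$

**PROOF.** Let $w_i=Gv_i$, and let $W(t)$ be the $d\times d$ matrix with entries $W_{ki}=w_i^{(k)}(t)$. On $[0,1]$ the function $y\mapsto\tau^{-d}w_i(\tau y)$ solves an equation of the form (1), with forcing $y^i$ and with coefficients bounded by $M\tau$. Thus, as $\tau\to0$,

$$\tau^{k-d}W_{ki}(\tau)\to\int_0^1\frac{(1-y)^{d-1-k}}{(d-1-k)!}\,y^i\,dy$$

uniformly on $\Theta$. The limit is the matrix of inner products between two bases of the polynomials of degree less than $d$, so it is nonsingular. Fix $\tau$ so small that $|\det W(\tau)|\ge c$ on $\Theta$.

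On $(\tau,1]$ the $w_i$ solve the homogeneous equation. Liouville's formula and (5) show that $W^{-1}$ is bounded there. We also have $(W^{-1})'=-W^{-1}\Gamma$, where $\Gamma$ is the companion matrix of (1). As $s\ge d$, the derivatives of $W^{-1}$ through order $d+1$ are essentially bounded by $C$. Each $\chi\,(W^{-1})_{ik}$ therefore belongs to $C\,\mathcal T(x,\lambda)$. Since $\delta_k=\sum_i(\Delta w_i)(W^{-1})_{ik}$, inequality (11) follows from (9).

If $u$ vanishes on $J_\lambda$, then $Gu=\sum c_iw_i$ on $J_\lambda$, with $|c_i|\le C\|u\|_1$ by (5). So (9) also gives (12). ∎

The next lemma is the reason for using pulse trains. We shall apply repeatedly the inequality

$$\|f\|_1\le H\|f'\|_1, \tag{13}$$

valid for absolutely continuous $f$ vanishing outside $Q_H$.

**LEMMA 3.** *Let $p$ be active. Suppose that $\zeta\in C^d$ vanishes outside $Q_H$ and is a polynomial of degree at most $4\mu$ on each $h$-cell. Then for all $\chi\in\mathcal T(x,H)$,*

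$$|\langle\chi,\Delta\zeta\rangle|\le Ch^{s+2q+1}H^{-q}\|\zeta^{(d)}\|_1.$$

**PROOF.** Put $u=L_\theta\zeta$, so that $\zeta=Gu$ and, by (13), $\|u\|_1\le C\|\zeta^{(d)}\|_1$. This input depends on $\theta$ and was not applied, but it is close to a combination of pulses. Let $\Pi$ be the orthogonal projection onto the functions which are polynomials of degree at most $\nu$ on each $h$-cell. By scaling, $\Pi$ has norm at most $C$ on $L^1$, and

$$\Pi u=\sum c_{ik}\pi_{ik},\qquad\sum|c_{ik}|\le Ch^{-1}\|\zeta^{(d)}\|_1,$$

where only pulses lying in $Q_H$ occur.

Each such pulse belongs to a train $e$ of period $4H$, whose other pulses vanish on $J_H$. Apply (9) to $e$ and (12) to $e-\pi_{ik}$. This gives $|\langle\chi,\Delta G\pi_{ik}\rangle|\le C\varepsilon H^{1/2-d}$. Hence, by (7),

$$|\langle\chi,\Delta G\Pi u\rangle|\le C\varepsilon H^{1/2-d}h^{-1}\|\zeta^{(d)}\|_1\le Ch^{s+2q+1}H^{-q}\|\zeta^{(d)}\|_1.$$

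Now let $z=u-\Pi u$. On each $h$-cell, replacing the $\theta_k$ by their Taylor polynomials turns $u$ into a polynomial of degree at most $\nu$, with error at most $Ch^s\sum_{k<d}|\zeta^{(k)}|$. Thus $\|z\|_1\le Ch^s\|\zeta^{(d)}\|_1$.

Let $g$ solve $L_\theta^*g=\Delta^*\chi$ with $g(1)=\dots=g^{(d-1)}(1)=0$. The coefficients of $L_\theta^*$ are bounded and $|\Delta^*\chi|\le CH^{1-d}$, so $\|g^{(d)}\|_\infty\le CH^{1-d}$. Integration by parts produces no boundary terms and gives $\langle\chi,\Delta Gz\rangle=\langle g,z\rangle$. On each $h$-cell, $z$ is orthogonal to the Taylor polynomial of $g$ of degree $d-1$. Therefore

$$|\langle\chi,\Delta Gz\rangle|\le Ch^{s+d}H^{1-d}\|\zeta^{(d)}\|_1=Ch^{s+2q+1}H^{-q}\,(h^{p-q}H^{-p})\,\|\zeta^{(d)}\|_1.$$

The factor in parentheses is bounded, by the last inequality in (7). ∎

We need kernels adapted to the cells. Let $\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials for the weight $y^\mu(1-y)^\mu$ on $[0,1]$. If $Q_\lambda=[x_0,x_0+\lambda)$, put

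$$K_\lambda(x_0+\lambda y)=\lambda^{-1}y^\mu(1-y)^\mu\sum_{i<\mu}\varphi_i(y)\,\varphi_i\Big(\frac{x-x_0}\lambda\Big),\qquad 0\le y\le1,$$

and $K_\lambda=0$ elsewhere. Then $K_\lambda$ is a polynomial of degree less than $3\mu$ on $Q_\lambda$, the derivative $K_\lambda^{(\mu-1)}$ is Lipschitz on the line, and

$$\langle K_\lambda,P\rangle=P(x)\quad(\deg P<\mu),\qquad\|K_\lambda^{(i)}\|_\infty\le C\lambda^{-1-i}\quad(i\le\mu). \tag{14}$$

In particular, if $\lambda\le\lambda'$ and $i\le\mu$, then $I^i(K_\lambda-K_{\lambda'})$ vanishes outside $Q_{\lambda'}$.

Fix $j<d$. We split the error $\delta_j$ into parts, each of which will have its own bandwidth. For $0\le p\le j$ define

$$F_p=\sum_{k=0}^p(-1)^{p-k}\binom{d-1-k}{q}I^{j-k}\delta_k. \tag{15}$$

Then $\|F_p\|_{(s+j-p)}\le C$. The system (15) is triangular with unit diagonal, so $\delta_j$ is a linear combination of $F_0,\dots,F_j$ with coefficients depending only on $d$ and $j$.

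**LEMMA 4.** *If $p\le j$ is active, then $|\langle F_p,K_h-K_H\rangle|\le Ch^{s+j-p}$.*

**PROOF.** Write $\Delta^*=\sum_{m<d}\beta_mD^m$. By Leibniz's rule,

$$\beta_m^{(m)}=\sum_{k<d}(-1)^k\binom km\delta_k^{(k)}.$$

The function $k\mapsto\binom{d-1-k}q$ is a polynomial of degree $q$, and hence a linear combination of the $\binom km$ with $m\le q$. It vanishes for $p<k\le d-1$. It follows that $F_p^{(j)}$ is a fixed linear combination of $\beta_0,\beta_1',\dots,\beta_q^{(q)}$.

Put $\eta=I^j(K_h-K_H)$. This function is of class $C^{2d-1}$, vanishes outside $Q_H$, and is a polynomial of degree at most $4\mu$ on each $h$-cell. Since $\langle F_p,K_h-K_H\rangle=(-1)^j\langle F_p^{(j)},\eta\rangle$, it suffices to bound $\langle\beta_m,\eta^{(m)}\rangle$ for $m\le q$.

Let $P_i(y)=(y-x)^i$. Applying $\Delta^*$ to $y\mapsto(y-t)^m$ and setting $y=t$, we obtain

$$m!\,\beta_m(t)=\sum_{i\le m}\binom mi(x-t)^{m-i}(\Delta^*P_i)(t).$$

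Consequently

$$m!\,\langle\beta_m,\eta^{(m)}\rangle=\sum_{i\le m}\binom mi\langle P_i,\Delta\zeta_i\rangle,\qquad\zeta_i(t)=(x-t)^{m-i}\eta^{(m)}(t).$$

Each $\zeta_i$ satisfies the hypotheses of Lemma 3. By (13) and (14),

$$\|\zeta_i^{(d)}\|_1\le CH^{m-i}\|\eta^{(m+d)}\|_1\le CH^{q-i}\|\eta^{(q+d)}\|_1\le CH^{q-i}h^{j-q-d}.$$

Multiplying by a smooth cutoff shows that $P_i$ agrees on $Q_H$ with a member of $CH^i\,\mathcal T(x,H)$. Lemma 3 therefore yields

$$|\langle P_i,\Delta\zeta_i\rangle|\le CH^i\cdot h^{s+2q+1}H^{-q}\cdot H^{q-i}h^{j-q-d}=Ch^{s+j-p}.\qquad∎$$

**THEOREM 1.** *Assume* (i), (iii) *and* (iv)*. Let $n$ be large and $r\ge d$. The fixed design above has size $(n,r)$, its forcing functions satisfy $|u_\ell|\le1$, and for every $\theta\in\Theta$,*

$$P\big[\|\hat\theta_j-\theta_j\|_{[a,b]}\le C\rho_j\ \text{ for } j=0,\dots,d-1\big]\ge1-1/n.$$

**PROOF.** We work on the event of Lemma 1 and fix $x\in[a,b]$ and $p\le j$. Taylor's formula and (14) give

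$$|F_p(x)-\langle F_p,K_\lambda\rangle|\le C\lambda^{s+j-p}. \tag{16}$$

If $\lambda$ and $2\lambda$ are scales and $k\le p$, then $I^{j-k}(K_\lambda-K_{2\lambda})$ belongs to $C\lambda^{j-p-1}\mathcal T(x,2\lambda)$. Integrating by parts in (15) and using (11), we find

$$|\langle F_p,K_\lambda-K_{2\lambda}\rangle|\le C\varepsilon\lambda^{j-p-d-1/2}.$$

The exponent is negative. Summing a geometric series, we have for every scale $\lambda$

$$|\langle F_p,K_\lambda-K_\tau\rangle|\le C\varepsilon\lambda^{j-p-d-1/2}. \tag{17}$$

We claim that

$$|F_p(x)-\langle F_p,K_\tau\rangle|\le Ch_p^{s+j-p}. \tag{18}$$

If $p$ is not active, then $h_p=h_*$, and (18) follows from (16) and (17) with the scale $\lambda\in[h_*,2h_*)$. If $p$ is active, combine (16) at $\lambda=h$, Lemma 4, and (17) at $\lambda=H$. By (7), the last of these contributes at most

$$C\varepsilon H^{j-p-d-1/2}\le Ch^{s+2q+2}H^{j-d}\le Ch^{s+j-p+q+1}.$$

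So (18) holds in this case also.

Since $\delta_j$ is a fixed linear combination of $F_0,\dots,F_j$, we conclude that $|\delta_j(x)-\langle\delta_j,K_\tau\rangle|\le C\rho_j$. Finally, $|\langle\delta_j,K_\tau\rangle|\le C\varepsilon$ by (11). As $h_0=h_*$, we have $\varepsilon\le h_*^{s+j}\le\rho_j$, and the theorem follows. ∎

## 3. Lower bounds for sequential designs.

In this section the $\xi_i$ are independent and normal with mean zero and variance $V>0$. Fix $p\le j$. Now put $h=h_p$ and $N=\lfloor(b-a)/h\rfloor$. For $1\le k\le N$ let $t_k=a+(k-1)h$ and $B_k=[t_k,t_k+h]$.

Choose a nonzero $\psi\in C_c^\infty(0,1)$ orthogonal to all polynomials of degree less than $d$, and let $\psi_k(t)=\psi((t-t_k)/h)$. For $\alpha\in\mathbb R^N$ define

$$\phi=A\sum_k\alpha_k\psi_k,\qquad A=\gamma h^{s+q}(\log n)^{-1/2}.$$

Here $\gamma\in(0,1]$ is a small constant, on which the constants in Lemmas 5 and 6 do not depend. Let $\theta^\alpha$ be the coefficient vector of the equation

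$$w^{(d)}=(\phi\,w^{(p)})^{(q)}+u. \tag{19}$$

Thus $\theta_i^\alpha=0$ for $i<p$, and

$$\theta_i^\alpha=\binom q{i-p}\phi^{(d-1-i)},\qquad p\le i<d. \tag{20}$$

Let $\mathcal A=\{\alpha:\|\alpha\|_\infty\le2(\log n)^{1/2}\}$. For $\alpha\in\mathcal A$ we have $\|\phi\|_{(s+q)}\le C\gamma$. So $\theta^\alpha\in\Theta$ if $\gamma$ is small, as we assume.

**LEMMA 5.** *Let $\alpha\in\mathcal A$ and $\int u^2\le1$, and put $U=I^{q+1}u$. Then*

$$\|G_{\theta^\alpha}u-I^du-I^{p+1}(\phi U)\|_\infty\le Ch^{2s+1}.$$

**PROOF.** Let $w=G_{\theta^\alpha}u$. Integrating (19) $q+1$ times gives $w^{(p)}=U+f$, where $f=I(\phi w^{(p)})$. The function to be bounded is therefore $I^{p+1}(\phi f)$. We have $|\phi|\le Ch^s$, so $|f|+|f'|\le Ch^s$ by (5). Since $\int\psi=0$, the function $\Phi=I\phi$ satisfies $|\Phi|\le Ch^{s+1}$. Hence

$$|I(\phi f)|=|\Phi f-I(\Phi f')|\le Ch^{2s+1},$$

and $p$ further integrations preserve this bound. ∎

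We may thus compare (2) with the linear model

$$Y_i=(I^du_{\ell_i})(x_i)+(T\alpha)_i+\xi_i,\qquad T_{ik}=A\,\big(I^{p+1}(\psi_k\,I^{q+1}u_{\ell_i})\big)(x_i). \tag{21}$$

Let $\|\cdot\|_F$ denote the Frobenius norm.

**LEMMA 6.** *For any $r$ forcing functions satisfying* (ii) *and any $n$ pairs $(\ell_i,x_i)$, there is a decomposition $T=T_0+T_1$ with*

$$\operatorname{rank}T_0\le N/16,\qquad\|T_1\|_F^2\le C\gamma^2N.$$

**PROOF.** Consider one run, with forcing function $u$. Put $U=I^{q+1}u$, $g_k=I^{p+1}(\psi_kU)$ and $E_k=\int_{B_k}u^2$. To the left of $B_k$ we have $g_k=0$. On $B_k$ we have $|g_k|\le Ch^{p+1}$, because $|U|\le1$. For $x\ge t_k+h$,

$$g_k(x)=\frac1{p!}\int_{B_k}(x-t)^p\psi_k(t)U(t)\,dt,$$

which is a polynomial in $x$ of degree at most $p$. The Taylor polynomial of $U$ of degree $q$ at $t_k$ contributes nothing to this integral, since $p+q<d$. The Taylor remainder is at most $h^q\int_{B_k}|u|\le h^{q+1/2}E_k^{1/2}$ on $B_k$. Hence

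$$|g_k(x)|\le C(x-t_k)^ph^{q+3/2}E_k^{1/2},\qquad x\ge t_k+h. \tag{22}$$

Let $m=\lfloor N/(16(d+1)r)\rfloor$ and $H=2/(m+1)$, so that $H\le C\min(1,rh)$. By (ii) there are points $0=z_0<z_1<\dots<z_{m+1}=1$, depending on the run, such that

$$\int_{z_l}^{z_{l+1}}(1+u^2)\le H,\qquad 0\le l\le m.$$

Consider the row of $T$ for an observation of this run at a point $x\in(z_l,z_{l+1}]$. Assign to $T_0$ the entries with $t_k<z_l$, and to $T_1$ the others. Rows with $x=0$ vanish.

For $l=0$ nothing is assigned to $T_0$. For $l\ge1$, take the rows of $T_0$ belonging to the given run and the given $l$. In this block, every column is a polynomial in $x$ of degree at most $p$, except for at most one column, for which $t_k<z_l<t_k+h$. The block has rank at most $p+2\le d+1$. Therefore $\operatorname{rank}T_0\le rm(d+1)\le N/16$.

In a row of $T_1$, the nonzero entries have $z_l\le t_k<x$. At most one of them has $x\le t_k+h$. The others have $B_k\subset[z_l,x]$, so for them $x-t_k\le H$ and $\sum E_k\le H$. By (22) and (3), the squared length of the row is at most

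$$CA^2\big(h^{2p+2}+h^{2q+3}H^{2p+1}\big)=\frac{C\gamma^2}{h\log n}\big(h^{2s+2d+1}+h^{2s+4q+4}H^{2p+1}\big)\le\frac{C\gamma^2}{nh}.$$

Summing over at most $n$ rows completes the proof. ∎

We shall use three known facts about a centered normal vector $Z=(Z_1,\dots,Z_N)$.

(a) If $E(Z_k-Z_l)^2\ge1$ for all distinct $k,l$ in a set of $N'$ indices, then $E\max_kZ_k\ge c(\log N')^{1/2}$.

(b) If all variances are at most one, then $P[\max_kZ_k\le E\max_kZ_k-t]\le e^{-t^2/2}$ for $t>0$.

(c) $P[\|Z-z\|_\infty\le t]\le P[\|Z\|_\infty\le t]$ for every $z\in\mathbb R^N$.

The first two are Sudakov's inequality and the Gaussian concentration inequality; see Ledoux and Talagrand (1991). The third is due to Anderson (1955).

**THEOREM 2.** *Assume* (i), (ii) *and* (iv)*, with independent normal noise of mean zero and variance $V>0$. There is a constant $c>0$ such that, for large $n$, every $r\ge1$, every $j<d$, every sequential design of size $(n,r)$ and every estimator $\tilde\theta_j$,*

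$$\sup_{\theta\in\Theta}P\big[\|\tilde\theta_j-\theta_j\|_{[a,b]}\ge c\rho_j\big]\ge1-n^{-c}.$$

**PROOF.** Take the index $p\le j$ at which the maximum in (4) is attained, and give $\alpha$ the standard normal distribution on $\mathbb R^N$.

Suppose first that the design is run on the linear model (21). The first term of (21) and the $i$th row of $T$ are functions of $Y_1,\dots,Y_{i-1}$. The joint density of $(\alpha,Y)$ is proportional to

$$\exp\Big\{-\tfrac12|\alpha|^2-\tfrac1{2V}\sum_i\big(Y_i-(I^du_{\ell_i})(x_i)-(T\alpha)_i\big)^2\Big\}.$$

Given $Y$, the vector $\alpha$ is therefore normal with covariance $\Sigma=(\mathrm{Id}+V^{-1}T^\top T)^{-1}$, where $T$ is the realized matrix.

Let $\Omega=\mathrm{Id}-\Sigma$. As quadratic forms, $0\le\Omega\le\mathrm{Id}$ and $\Omega\le V^{-1}T^\top T$. Compute the trace of $\Omega$ in an orthonormal basis which extends one of the kernel of $T_0$. By Lemma 6,

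$$\operatorname{tr}\Omega\le\operatorname{rank}T_0+V^{-1}\|T_1\|_F^2\le N/8,$$

once $\gamma$ is fixed small enough. So at least $N/2$ indices have $\Omega_{kk}\le1/4$. If $Z$ is centered normal with covariance $\Sigma$, then for two distinct such indices

$$E(Z_k-Z_l)^2\ge2-(\Omega_{kk}^{1/2}+\Omega_{ll}^{1/2})^2\ge1.$$

By (6), $\log N\asymp\log n$. Facts (a)–(c), applied conditionally on $Y$, now give a constant $c_1>0$ such that every estimator $\tilde\alpha$ satisfies

$$P\big[\|\tilde\alpha-\alpha\|_\infty\le c_1(\log n)^{1/2}\big]\le n^{-c_1^2/2} \tag{23}$$

in the linear model.

We return to the model (2). The prior probability that $\alpha\notin\mathcal A$ is at most $2N/n^2\le2/n$. Fix $\alpha\in\mathcal A$. Given the same past, the next observation is normal with variance $V$ in both models, and by Lemma 5 the two means differ by at most $Ch^{2s+1}$. By the chain rule, and since $s\ge d$, the Kullback–Leibler divergence between the two laws of $Y$ is at most

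$$Cnh^{4s+2}\le Cnh_*^{2s+2d+2}=Ch_*\log n.$$

By Pinsker's inequality and (23), there is an $\alpha\in\mathcal A$ such that, under (2) with $\theta=\theta^\alpha$,

$$P\big[\|\tilde\alpha-\alpha\|_\infty>c_1(\log n)^{1/2}\big]\ge1-n^{-c}.$$

Finally choose $y_0\in(0,1)$ with $\psi^{(d-1-j)}(y_0)\ne0$. By (20), $\theta_j^\alpha(t_k+y_0h)=\omega\alpha_k$, where

$$\omega=\binom q{j-p}Ah^{j+1-d}\psi^{(d-1-j)}(y_0),\qquad|\omega|\asymp h^{s+j-p}(\log n)^{-1/2}.$$

Take $\tilde\alpha_k=\tilde\theta_j(t_k+y_0h)/\omega$. Then $\|\tilde\theta_j-\theta_j^\alpha\|_{[a,b]}\ge|\omega|\,\|\tilde\alpha-\alpha\|_\infty$, which proves the theorem. ∎

## 4. Consequences for identification.

The estimator of Section 2 has error at most $2M$, and $\rho_j\ge\varepsilon\ge1/n$. So Theorems 1 and 2 together prove (4). We now evaluate it, keeping the assumptions under which it was stated. Recall that $h_*^s=(\log n/n)^{s/(2s+2d+1)}$ is the rate for a $d$th derivative.

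**COROLLARY 1.** *Let $r=r_n\ge d$. If $j<d/2$, then $\mathcal R_j(n,r)\asymp h_*^s$. If $j\ge d/2$, then $\mathcal R_j(n,r)=O(h_*^s)$, and $\mathcal R_j(n,r)=o(h_*^s)$ if and only if*

$$r\,\Big(\frac{\log n}n\Big)^{\frac{2(d-j)}{(2j+1)(2s+2d+1)}}\to\infty.$$

**PROOF.** By (6), $\rho_j\le h_*^s$. If $p<d/2$, then $2(d-p)\ge d+1$, so $h_p=h_*$. This proves the first assertion.

Let $j\ge d/2$. The terms of (4) with $p<j$ are at most $h_*^{s+1}$, so $\rho_j=o(h_*^s)$ exactly when $h_j=o(h_*)$. Let $\Lambda(h)$ be the second entry in (3) for $p=j$. For $t\le1$, the ratio $\Lambda(th)/\Lambda(h)$ lies between two fixed positive powers of $t$. Hence $h_j=o(h_*)$ exactly when

$$\Lambda(h_*)/\varepsilon=\min\big\{h_*^{d-2j-1/2},\ r^{j+1/2}h_*^{d-j}\big\}\to\infty.$$

The first entry tends to infinity because $j\ge d/2$. The second does so precisely under the stated condition. ∎

**COROLLARY 2.** *Let $r\ge n^{1/(2s+3)}$ and $j\ge d/2$. Then $\mathcal R_j(n,r)\asymp(\log n/n)^{\kappa_j}$, where*

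$$\kappa_j=\frac{s+j-d/2}{2s+2d}\qquad(d\text{ even}),$$

$$\kappa_j=\min\Big\{\frac{s+j-(d+1)/2}{2s+2d-2},\ \frac{s+j-(d-1)/2}{2s+2d+1}\Big\}\qquad(d\text{ odd}).$$

**PROOF.** By (6), $rh_p\ge1$ for every $p$. So (3) and (4) give

$$\kappa_j=\min_{p\le j}\frac{s+j-p}{2s+\min\{2d+1,\ 4(d-p)\}}.$$

For $d/2\le p\le j$ the fraction is at least $s/(2s+2d)\ge1/4$. Within this range, lowering $p$ by one adds 1 to the numerator and 4 to the denominator, which cannot increase the fraction. For $p<d/2$ the fraction is least at the largest $p$. Only $p=\lceil d/2\rceil$ and $p=\lceil d/2\rceil-1$ remain. When $d$ is even, the second of these fractions comes from the first by adding 1 to both numerator and denominator, so it is the larger. ∎

As an example, consider the oscillator $w''=\theta_1w'+\theta_0w+u$ with $s\ge2$, and write $\bar n=n/\log n$. The stiffness has the rate $\bar n^{-s/(2s+5)}$ for all $r\ge2$. For the damping, $h_1^s\ge\bar n^{-s/(2s+4)}\ge h_*^{s+1}$, so $\rho_1=h_1^s$. Solving (3) gives

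$$\mathcal R_1(n,r)\asymp\begin{cases}\bar n^{-s/(2s+5)},&2\le r\le\bar n^{2/(6s+15)},\\[2pt](\bar nr^3)^{-s/(2s+7)},&\bar n^{2/(6s+15)}\le r\le\bar n^{1/(2s+4)},\\[2pt]\bar n^{-s/(2s+4)},&r\ge\bar n^{1/(2s+4)}.\end{cases}$$

In the middle range, multiplying the number of forcing functions by $t$ changes the rate as much as multiplying $\bar n$ by $t^3$.

Fitting the coefficients of (1) to a collection of curves is the subject of principal differential analysis (Ramsay (1996)). The number of experiments has mostly been studied as a question of identifiability. He, Zhao and Zhong (2022) ask how much of a partial differential equation can be learned from its solution. Boullé, Halikias, Otto and Townsend (2026) show, for analytic systems with finitely many linear parameters, that if some single input identifies the system then almost every input does. For the system (1), the worst of the $d$ coefficients has the rate $h_*^s$ for every $r\ge d$. Thus neither identifiability nor a loss for the whole vector $\theta$ reveals the value of further runs, which appears only when the coefficients are considered separately.

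We have not determined the rates for $r<d$, for $s<d$, or at the ends of the interval. Our design also uses the values of $s$ and $M$, and we leave open whether the same rates can be attained without knowing them.
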